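# Exact relaxation of a Lagrange problem governed by a multidimensional Roesser model with Caputo derivatives

Claude

*Autonomous unpublished manuscript*

We study a Lagrange problem for a nonlinear Roesser system in $d\ge 2$ variables with partial Caputo derivatives of orders in $(0,1]$. The data are Carathéodory functions with standard growth, the dynamics are Lipschitz in the state, and the control set is bounded. No convexity is assumed. We prove that the limits in law of admissible processes are exactly the processes of a two-scale system with one periodic fast variable for each coordinate. Hence the two-scale problem always has a solution, and its value is the infimum of the original problem. For data differentiable in the state, with locally bounded derivatives, its solutions satisfy a maximum principle. An example shows that neither Young measure controls nor finitely many phases suffice, already for $d=2$.

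**Key words:** Roesser model, partial Caputo derivatives, relaxation, two-scale controls, exchangeable arrays

## 1. Introduction

Let $d\ge2$, $P=[0,a_1]\times\dots\times[0,a_d]$ and $\alpha_1,\dots,\alpha_d\in(0,1]$. We deal with the problem

$$\text{minimize}\quad J(u)=\int_P f^0(x,z_u(x),u(x))\,dx, \tag{1}$$

where $z_u=(z^1,\dots,z^d)$ solves

$${}^C\mathcal D^{\alpha_i}_{x_i+}z^i=f^i(x,z,u),\quad i=1,\dots,d,\qquad u(x)\in M\subset\mathbb R^m \tag{2}$$

a.e. on $P$, with

$$z^i|_{x_i=0}=\delta^i,\qquad i=1,\dots,d. \tag{3}$$

Here $z^i$ takes values in $\mathbb R^{n_i}$, and ${}^C\mathcal D^{\alpha_i}_{x_i+}$ is the Caputo derivative in $x_i$ (the usual partial derivative if $\alpha_i=1$).

The discrete prototype of (2) is due to Roesser [16]. A maximum principle for integer orders was obtained by Idczak [8]. For $d=2$ and Caputo derivatives, maximum principles were given by Yusubov and Mahmudov [20] and by Kamocki [11]. The theorem in [11] requires neither convexity of the data nor compactness of $M$. In that generality an optimal control need not exist, which leads to our question: *what do the minimizing sequences of (1)–(3) converge to?*

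For ordinary differential equations they converge to Young measure controls [19], and convexity of the augmented velocities gives existence. The latter remains true for Caputo equations in one variable [3]. Both facts rest on compactness of the set of trajectories. In (2), however, the $i$-th equation regularizes $z^i$ only in the direction $x_i$, so the states themselves may oscillate. Existence theorems under structural and convexity assumptions are known for Roesser systems [9] and for fractional Goursat–Darboux systems [12]. A Bogolyubov type theorem for a Goursat–Darboux system is proved in [15]. We know of no earlier description of the limits of the general nonlinear system (2).

Our answer is the following. Let $\mathbb T=\mathbb R/\mathbb Z$. A *two-scale control* is a measurable map $U:P\times\mathbb T^d\to\overline M$. Its state $Z(x,\omega)$ and its cost are given by

$${}^C\mathcal D^{\alpha_i}_{x_i+}Z^i=\int_{\mathbb T}f^i(x,Z,U)\,d\omega_i,\qquad Z^i|_{x_i=0}=\delta^i, \tag{4}$$

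$$J(U)=\int_P\int_{\mathbb T^d}f^0(x,Z,U)\,d\omega\,dx. \tag{5}$$

In particular, $Z^i$ does not depend on $\omega_i$. Assume that $M$ is bounded and that the Carathéodory, growth and Lipschitz conditions of Section 3 hold. Theorem 1 then states that every sequence of admissible processes has a subsequence converging in law to a process of (4), and that every process of (4) is such a limit. Thus (5) attains its minimum, which equals the infimum in (1).

Equations of type (4) are familiar from the homogenization of semilinear hyperbolic systems with *prescribed* periodic oscillations [13]. The point here is that they describe *arbitrary* oscillations, on any number of scales. For $d=2$ and integer orders, Tartar showed that $z^1$ and $z^2$ are asymptotically independent (see [18], and [14] for a related result under weaker bounds). For $d\ge3$ any two components share a direction of oscillation, and independence fails. The theory of [6] does not apply, because the operator $(\partial_{x_i}z^i)_i$ does not have constant rank. Corollary 1 gives the counterpart of Tartar's result in every dimension.

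The proof has three ingredients. First, we sample a control on a random grid and take limits by the Aldous–Hoover theorem, a device borrowed from the theory of graph and hypergraph limits [2, 5]. This produces $2^d-1$ hidden variables. Second, we show that the state can be recovered from the sample, uniformly over all controls. Third, we reduce the hidden variables to $d$ without changing the law of the process. This step uses the identity behind additive secret sharing.

Section 2 collects the notation and the quoted results. The relaxation theorem and the maximum principle for (4)–(5) are proved in Section 3. Two examples follow in Section 4. Solvability of the state and conjugate systems is treated in the Appendix.

## 2. Preliminaries

We identify $\mathbb T$ with $[0,1)$, equipped with Lebesgue measure, and write $n=n_1+\dots+n_d$ and $|z|=\sum_i|z^i|$. Measurable functions are replaced by Borel representatives when necessary.

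Put $\kappa_i(t)=t^{\alpha_i-1}/\Gamma(\alpha_i)$ for $t>0$ and $\kappa_i(t)=0$ for $t\le0$. The left-sided Riemann–Liouville integral in $x_i$ is

$$(I_iw)(x)=\int_0^{a_i}\kappa_i(x_i-s)\,w(x_1,\dots,x_{i-1},s,x_{i+1},\dots,x_d)\,ds.$$

Its adjoint $I_i^*$ is the right-sided integral, with kernel $\kappa_i(s-x_i)$. Both are bounded on $L^1$ and on $L^\infty$, and $I_i$ is injective on $L^1$. As in [11], the Caputo problem (2)–(3) means $z^i=\delta^i+I_if^i(\cdot,z,u)$, and (4) is understood in the same way.

**Remark 1.** Let $D\subset\mathbb R^q$ be compact, and let $g$ be a Carathéodory function on $P\times D$ such that $\sup_D|g(x,\cdot)|$ is integrable. Then $g\in L^1(P;C(D))$, and finite sums of products of Lipschitz functions are dense in this space. So for every $\varepsilon>0$ there is a Lipschitz function $\tilde g$ on $\mathbb R^d\times\mathbb R^q$ with

$$\int_P\sup_D|g(x,\cdot)-\tilde g(x,\cdot)|\,dx\le\varepsilon.$$

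Consequently, $\mu\mapsto\int g\,d\mu$ is weakly continuous on the probability measures on $P\times D$ whose first marginal is uniform.

Let $\mathcal S$ be the family of nonempty subsets of $\{1,\dots,d\}$, and let $\Theta=\mathbb T^{\mathcal S}$, with points $\theta=(\theta_S)_{S\in\mathcal S}$. For $k\in\mathbb N^d$ write $k_S=(k_i)_{i\in S}$, and put $\mathbf 1=(1,\dots,1)$. Fix independent random variables

- $x_i^{(l)}$, uniform on $[0,a_i]$, for $1\le i\le d$ and $l\in\mathbb N$;
- $\theta_S^{(l)}$, uniform on $\mathbb T$, for $S\in\mathcal S$ and $l\in\mathbb N^S$.

For $k\in\mathbb N^d$ set

$$x^{(k)}=\big(x_i^{(k_i)}\big)_{i\le d},\qquad \theta^{(k)}=\big(\theta_S^{(k_S)}\big)_{S\in\mathcal S},\qquad \xi_k=(x^{(k)},\theta^{(k)}).$$

Each $\xi_k$ is uniform on $P\times\Theta$. We write $\|G\|_1=\mathbb E|G(\xi_{\mathbf 1})|$.

A random array $(\mathbf A_k)_{k\in\mathbb N^d}$ is *separately exchangeable* if its law is unchanged when the values of any one index are permuted. It is *dissociated* if its restrictions to $\prod_iN_i$ and $\prod_iN_i'$ are independent whenever $N_i\cap N_i'=\emptyset$ for all $i$.

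**Aldous–Hoover theorem** ([1, 7]; see [10, Corollary 7.23 and Lemma 7.35]). *Every separately exchangeable, dissociated array with entries in a compact metric space $D$ has the same law as $(F(\theta^{(k)}))_{k\in\mathbb N^d}$ for some Borel map $F:\Theta\to D$.*

## 3. Relaxation theorem

Throughout, $M$ is nonempty and bounded, and each $\delta^i$ is a bounded measurable function on $P$ that does not depend on $x_i$. We also assume:

- $(A)$ For $i=0,\dots,d$, the function $f^i$ is measurable in $x$ and continuous in $(z,u)\in\mathbb R^n\times\overline M$.
- $(A_{f^0})$ For every $r>0$ there is $c_r\in L^1(P)$ such that $|f^0(x,z,u)|\le c_r(x)$ whenever $|z|\le r$ and $u\in M$.
- $(A_f)$ There are $L>0$, $p>\max_i1/\alpha_i$ and $\gamma_i\in L^p([0,a_i])$ such that, for $i=1,\dots,d$, $z,w\in\mathbb R^n$ and $u\in M$,
$$|f^i(x,z,u)-f^i(x,w,u)|\le L|z-w|,\qquad |f^i(x,0,u)|\le\gamma_i(x_i).$$

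These conditions are required for a.e. $x$, and they extend to $u\in\overline M$ by continuity. For $d=2$ they follow from the hypotheses of [11, Theorem 1]. We write $f=(f^1,\dots,f^d)$ and denote by $\mathcal U_M$ the set of measurable maps $u:P\to M$.

The proof passes through a larger class of controls. An *extended control* is a measurable map $U:P\times\Theta\to\overline M$. Let $E_i$ denote integration over all $\theta_S$ with $S\ni i$. The state $Z_U$ of $U$ is the bounded solution of

$$Z^i=\delta^i+I_iE_if^i(\cdot,Z,U),\qquad i=1,\dots,d. \tag{6}$$

By Lemma 1 (Appendix), it exists and is unique. Its Picard iterates converge uniformly in $U$ and take values in a closed ball $B$ independent of $U$.

Let $\mu_U$ be the law of $(x,Z_U,U)$ under the uniform distribution on $P\times\Theta$. This is a probability measure on the compact set $P\times B\times\overline M$. Convergence of processes *in law* means weak convergence of these measures. The cost of $U$ is

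$$J(U)=|P|\int f^0\,d\mu_U. \tag{7}$$

Two-scale controls are the extended controls that depend only on $x$ and on $\omega_i=\theta_{\{i\}}$, $i=1,\dots,d$. Their Picard iterates depend only on the same variables, so (6)–(7) reduce to (4)–(5). Likewise, for $u\in\mathcal U_M$ they reduce to (1)–(3).

The *sample* of an extended control $U$ is the array

$$\mathbf A(U)=\big(x^{(k)},U(\xi_k)\big)_{k\in\mathbb N^d}.$$

It is a random element of the compact metrizable space $\mathcal A=(P\times\overline M)^{\mathbb N^d}$. We write $U_j\rightsquigarrow U$ if $\mathbf A(U_j)$ converges in law to $\mathbf A(U)$.

**Proposition 1.** *Every sequence of extended controls has a subsequence such that $U_j\rightsquigarrow U$ for some extended control $U$.*

**Proof.** Since $\mathcal A$ is compact, along a subsequence $\mathbf A(U_j)$ converges in law to an array $\mathbf A=(X_k,V_k)_k$. Each sample has the following properties, and all of them pass to the limit:

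- the array is separately exchangeable and dissociated;
- $X_{\mathbf 1}$ is uniform on $P$;
- the $i$-th coordinates of $X_k$ and $X_{k'}$ agree a.s. whenever $k_i=k_i'$.

By the Aldous–Hoover theorem we may assume that

$$X_k=\big(F_1(\theta^{(k)}),\dots,F_d(\theta^{(k)})\big),\qquad V_k=F_0(\theta^{(k)}).$$

Fix $i$, and let $k'$ have $k'_i=1$ and all other entries equal to $2$. The vectors $\theta^{(\mathbf 1)}$ and $\theta^{(k')}$ share only the variable $\theta^{(1)}_{\{i\}}$. Given this variable, $F_i(\theta^{(\mathbf 1)})$ and $F_i(\theta^{(k')})$ are independent and a.s. equal, so their conditional variance is zero. Hence $F_i(\theta)=g_i(\theta_{\{i\}})$ a.e., where $g_i$ carries Lebesgue measure to the uniform law on $[0,a_i]$.

Let $t$ be uniform on $\mathbb T$, and let $h_i(x_i,\cdot)$ be the quantile function of the conditional law of $t$ given $g_i(t)=x_i$. If $(x_i,\omega_i)$ is uniform on $[0,a_i]\times\mathbb T$, then $(x_i,h_i(x_i,\omega_i))$ has the law of $(g_i(t),t)$. Thus $h_i(x_i,\omega_i)$ is uniform, and $g_i(h_i(x_i,\omega_i))=x_i$ a.e. Define $\eta:P\times\Theta\to\Theta$ by

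$$\eta_{\{i\}}=h_i(x_i,\theta_{\{i\}}),\qquad \eta_S=\theta_S\quad\text{for }|S|\ge2,$$

and put $U=F_0\circ\eta$. The family $(\eta(\xi_k))_k$ has the law of $(\theta^{(k)})_k$, and $F_i(\eta(\xi_k))=x_i^{(k_i)}$ a.s. Therefore $\mathbf A(U)$ has the law of $\mathbf A$. ∎

**Proposition 2.** *If $U_j\rightsquigarrow U$, then $\mu_{U_j}\to\mu_U$ weakly.*

**Proof.** Consider families $G=(G_U)$ of integrable vector functions on $P\times\Theta$, indexed by all extended controls. Call $G$ *estimable* if for every $\varepsilon>0$ there is a continuous function $\Phi$ on $\mathcal A$ such that

$$\sup_U\ \mathbb E\,\big|G_U(\xi_{\mathbf 1})-\Phi(\mathbf A(U))\big|\le\varepsilon. \tag{8}$$

In this case $\sup_U\|G_U\|_1<\infty$. By the Stone–Weierstrass theorem, $\Phi$ may be chosen to depend only on the entries with $k\in\{1,\dots,R\}^d$, for some $R$.

*Step 1.* The families $x$ and $U$ are estimable, and so is every fixed integrable function of $x$. Estimability is preserved by forming tuples, by Lipschitz maps, and by limits in the norm $\sup_U\|\cdot\|_1$. Together with Remark 1, this shows that $f^i(x,Y_U,U)$ is estimable whenever $Y$ is estimable and takes values in $B$.

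*Step 2. If $G$ is estimable, then so is $I_iE_iG$.* We take $i=1$. Let $\tilde\kappa$ be continuous on $[-a_1,a_1]$, and let $\tilde I$ be the operator $I_1$ with $\kappa_1$ replaced by $\tilde\kappa$. Young's inequality gives

$$\|(I_1-\tilde I)E_1G_U\|_1\le\|\kappa_1-\tilde\kappa\|_{L^1([-a_1,a_1])}\,\|G_U\|_1.$$

It is therefore enough to show that $\tilde IE_1G$ is estimable for each fixed $\tilde\kappa$.

Choose $\Phi$ and $R$ as in (8). For $l=1,\dots,N$, let $\Phi_l$ be the value of $\Phi$ at the sample shifted by $lR$ in the first index, and put

$$w_l=a_1\tilde\kappa\big(x_1^{(1)}-x_1^{(lR+1)}\big),\qquad k(l)=(lR+1,1,\dots,1).$$

The shift preserves the law of $(\xi_k)_k$, so $\mathbb E|G_U(\xi_{k(l)})-\Phi_l|\le\varepsilon$.

Let $\mathcal G$ be the $\sigma$-algebra generated by $x_1^{(1)}$, all $x_i^{(\cdot)}$ with $i\ne1$, and all $\theta_S^{(\cdot)}$ with $1\notin S$. The point $\xi_{k(l)}$ is obtained from $\xi_{\mathbf 1}$ by resampling $x_1$ and the $\theta_S$ with $S\ni1$, independently of $\mathcal G$. Hence

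$$\mathbb E\big[w_lG_U(\xi_{k(l)})\mid\mathcal G\big]=(\tilde IE_1G_U)(\xi_{\mathbf 1}).$$

Apart from $\mathcal G$-measurable variables, $w_l\Phi_l$ involves only variables whose first index lies in $\{lR+1,\dots,lR+R\}$. These blocks are disjoint, so $w_1\Phi_1,\dots,w_N\Phi_N$ are conditionally independent given $\mathcal G$. Comparing their average with its conditional mean, we obtain

$$\mathbb E\Big|(\tilde IE_1G_U)(\xi_{\mathbf 1})-\frac1N\sum_{l=1}^Nw_l\Phi_l\Big|\le a_1\|\tilde\kappa\|_\infty\Big(\varepsilon+\frac{\sqrt q\,\|\Phi\|_\infty}{\sqrt N}\Big),$$

where $q$ is the number of components of $G$. The average is a continuous function of $\mathbf A(U)$, and this function is the same for all $U$. Taking first $\varepsilon$ small and then $N$ large completes Step 2.

*Step 3.* By induction, Steps 1 and 2 show that every Picard iterate of (6) is estimable. By Lemma 1, so is $Z_U$. Thus $g(x,Z_U,U)$ is estimable for every Lipschitz function $g$. It follows that $U\mapsto\int g\,d\mu_U$ is a uniform limit of functionals $U\mapsto\mathbb E\,\Phi(\mathbf A(U))$. Each of these is continuous under $\rightsquigarrow$, and the assertion follows. ∎

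We now remove the variables $\theta_S$ with $|S|\ge2$. In general this changes the law of the sample, but it preserves the law of the process.

**Proposition 3.** *For every extended control $U$ there is a two-scale control $\widehat U$ with $\mu_{\widehat U}=\mu_U$.*

**Proof.** For each $i$, split the binary digits of $\omega_i$ into $2^{d-1}$ infinite groups. This gives functions $\varphi_{i,S}(\omega_i)$, indexed by $S\ni i$, that are independent and uniform on $\mathbb T$. Define $\pi:\mathbb T^d\to\Theta$ by

$$\pi_S(\omega)=\sum_{i\in S}\varphi_{i,S}(\omega_i)\pmod 1.$$

Fix $i$ and all coordinates of $\omega$ other than $\omega_i$. As $\omega_i$ varies, the $\pi_S$ with $i\notin S$ stay constant. The vector $(\pi_S)_{S\ni i}$ is a translate of a uniform vector, so it is uniform. Consequently, for every nonnegative Borel function $G$ on $\Theta$,

$$\int_{\mathbb T}G(\pi(\omega))\,d\omega_i=(E_iG)(\pi(\omega)). \tag{9}$$

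Applying (9) for $i=1,\dots,d$ in turn gives $\int G\circ\pi\,d\omega=\int G\,d\theta$. So $\pi$ preserves measure, and (9) holds a.e. for every integrable $G$.

Put $\widehat U(x,\omega)=U(x,\pi(\omega))$ and $\widehat Z(x,\omega)=Z_U(x,\pi(\omega))$. The operators $I_i$ act only on $x$, so (6) and (9) show that $(\widehat Z,\widehat U)$ satisfies (4). By uniqueness, $\widehat Z=Z_{\widehat U}$. Since $\pi$ preserves measure, $\mu_{\widehat U}=\mu_U$. ∎

By a *step function* we mean a function that is constant on each box of a finite partition of its domain into boxes.

**Proposition 4.** *For every two-scale control $U$ there are step functions $U_j:P\times\mathbb T^d\to M$ and integers $N_j$ such that the controls $u_j(x)=U_j(x,N_jx \bmod 1)$ satisfy $u_j\rightsquigarrow U$.*

**Proof.** Suppose first that $U$ is itself a step function with values in $M$. As $N\to\infty$, each pair $(x_i^{(l)},Nx_i^{(l)}\bmod1)$ converges in law to $(x_i^{(l)},\theta^{(l)}_{\{i\}})$. Pairs with different $(i,l)$ are independent, so the convergence is joint. Since $U$ is continuous a.e., the continuous mapping theorem gives $U(x,Nx\bmod 1)\rightsquigarrow U$.

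A general $U$ is an $L^1$ limit of step functions with values in $M$. To see this, round its values to a finite net contained in $M$, and approximate the level sets by finite unions of boxes. Convergence in $L^1$ implies convergence of the samples in probability, hence in law. Convergence in law on $\mathcal A$ is metrizable, so a diagonal choice finishes the proof. ∎

The four propositions combine into the main result.

**Theorem 1.** *Let $M$ be bounded and let $(A)$, $(A_{f^0})$, $(A_f)$ hold.*

1. *The weak closure of $\{\mu_u:u\in\mathcal U_M\}$ equals $\{\mu_U:U\text{ is a two-scale control}\}$. In particular, the latter set is compact.*
2. *Problem (4)–(5) has an optimal solution, and*
$$\min_{U}J(U)=\inf_{u\in\mathcal U_M}J(u).$$
3. *The limits in law of minimizing sequences of (1)–(3) are exactly the laws $\mu_U$ of optimal two-scale controls $U$.*

**Proof.** Let $(u_j)\subset\mathcal U_M$. By Propositions 1 and 2, a subsequence of $(\mu_{u_j})$ converges to $\mu_U$ for an extended control $U$. By Proposition 3, $U$ may be replaced by a two-scale control. Conversely, Propositions 4 and 2 show that $\mu_U$ lies in the closure for every two-scale control $U$. This proves assertion 1, since the closure is a closed subset of the compact set of probability measures on $P\times B\times\overline M$.

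By (7) and Remark 1, the cost is a continuous function on this closure. It therefore attains its minimum there, and the minimum equals its infimum over the dense subset $\{\mu_u:u\in\mathcal U_M\}$. This is assertion 2. Finally, if $\mu_{u_j}\to\mu_U$, then $J(u_j)\to J(U)$. So $(u_j)$ is minimizing if and only if $U$ is optimal, which together with assertion 1 gives assertion 3. ∎

**Remark 2.** A Young measure control is a measurable family $(\sigma_x)$ of probability measures on $\overline M$, acting through $\int f^i(x,z,v)\,\sigma_x(dv)$. Writing $\sigma_x$ as the law of $U(x,\theta_{\{1,\dots,d\}})$, we see that it is an extended control whose state does not depend on $\theta$. Example 1 shows that such controls may all fail to be optimal.

The simplest system of the form (2) gives a statement on compensated compactness.

**Corollary 1.** *Let $(z_j)$ and $(\partial_{x_i}z_j^i)$, $i=1,\dots,d$, be bounded in $L^\infty(P)$, and let $(z_j)$ generate the Young measure $(\nu_x)$. Then, for a.e. $x$, $\nu_x$ is the law of a bounded function $(Z^1,\dots,Z^d)$ on $\mathbb T^d$ such that $Z^i$ does not depend on $\omega_i$. Conversely, every such law is generated, as a constant Young measure, by a sequence of this kind.*

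**Proof.** The functions $x_iz_j^i$ form the states of (2)–(3) with $\alpha_i=1$, $f^i(x,z,u)=u^i$, $\delta^i=0$ and $M$ a large ball. Apply Theorem 1 and divide the $i$-th component of the limit state by $x_i$. For the converse take $z_j(x)=Z(jx\bmod 1)$. ∎

For $d=2$ these laws are the product measures, as in [18]. For $d=3$ they are the classical correlations of the "triangle network", studied for finitely many outcomes in [17].

We close the section by extending the maximum principle to the minimizers provided by Theorem 1. The argument is the usual increment method. Put

$$H(x,z,u,\lambda)=\sum_{i=1}^d\lambda^i\cdot f^i(x,z,u)-f^0(x,z,u).$$

**Theorem 2.** *In addition to the assumptions of Theorem 1, let $f^0,\dots,f^d$ be continuously differentiable in $z$ for $u\in\overline M$, and let $f^0_z$ be bounded on bounded subsets of $P\times\mathbb R^n\times\overline M$. Let $(Z_*,U_*)$ be optimal for (4)–(5), and let $\lambda$ be the bounded solution of the conjugate system*

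$$\lambda^i=I_i^*\int_{\mathbb T}H_{z^i}(x,Z_*,U_*,\lambda)\,d\omega_i,\qquad i=1,\dots,d. \tag{10}$$

*Then, a.e. on $P\times\mathbb T^d$,*

$$H(x,Z_*,U_*,\lambda)=\max_{v\in\overline M}H(x,Z_*,v,\lambda). \tag{11}$$

**Proof.** System (10) is uniquely solvable by Lemma 2 (Appendix). We omit the arguments $x$ and $\lambda$, and all integrals are over $P\times\mathbb T^d$.

Fix a two-scale control $V$ and $\varepsilon\in(0,1)$. Let $U_\varepsilon$ be the extended control equal to $V$ where $\theta_{\{1,\dots,d\}}<\varepsilon$ and to $U_*$ elsewhere. Every $E_i$ integrates out $\theta_{\{1,\dots,d\}}$. Hence the state $Z_\varepsilon$ of $U_\varepsilon$ depends only on $(x,\omega)$. The state and the cost are given by (4)–(5), with $f^i(Z,U)$ replaced by

$$f^i_\varepsilon(Z)=(1-\varepsilon)f^i(Z,U_*)+\varepsilon f^i(Z,V).$$

Put $\Delta=Z_\varepsilon-Z_*$. Estimate (13) of the Appendix, with $Y=Z_*$ and $U=U_\varepsilon$, gives $\|\Delta\|_\infty\le C\varepsilon$. By (10) and Fubini's theorem,

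$$\int H_z(Z_*,U_*)\cdot\Delta=\sum_{i=1}^d\int\lambda^i\cdot\big(f^i_\varepsilon(Z_\varepsilon)-f^i(Z_*,U_*)\big).$$

By Proposition 3, $U_*$ is also optimal among extended controls. Therefore

$$\begin{aligned}0\le J(U_\varepsilon)-J(U_*)={}&-\varepsilon\int\big(H(Z_\varepsilon,V)-H(Z_\varepsilon,U_*)\big)\\&-\int\big(H(Z_\varepsilon,U_*)-H(Z_*,U_*)-H_z(Z_*,U_*)\cdot\Delta\big).\end{aligned}$$

The last integral is $o(\varepsilon)$ by dominated convergence. Dividing by $\varepsilon$ and letting $\varepsilon\to0$, we get

$$\int\big(H(Z_*,V)-H(Z_*,U_*)\big)\le0.$$

Now take $V=v$ on an arbitrary measurable set and $V=U_*$ elsewhere, with $v$ in a countable dense subset of $\overline M$. Continuity in $v$ gives (11). ∎

If (1)–(3) has an optimal control, then by Theorem 1 this control is optimal for (4)–(5), and $\lambda$ does not depend on $\omega$. For $d=2$, Theorem 2 then reduces to the maximum principle of [11].

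## 4. Theoretical examples

In both examples $P=[0,1]^d$, the boundary data vanish and the orders $\alpha_i\in(0,1]$ are arbitrary. We write $\mathcal D_i={}^C\mathcal D^{\alpha_i}_{x_i+}$ and $b_i=b_i(x_i)=x_i^{\alpha_i}/\Gamma(\alpha_i+1)$.

**Example 1** (a continuum of phases is necessary). Let $d=2$ and $M=[0,1]^2$. For $l=1,2,3$ let $\phi_l$ be a smooth Lipschitz function on $\mathbb R$ with $\phi_l(t)=(1+t)^{-l}$ for $t\ge0$. The states are $z^1=(v,s_1,s_2,s_3)$ and $z^2=(w,t_1,t_2,t_3)$, and the system is

$$\begin{aligned}\mathcal D_1v&=u_1,&\qquad \mathcal D_1s_l&=\phi_l(v+w)-\int_0^1\phi_l(v+b_2r)\,dr,\\ \mathcal D_2w&=u_2,&\qquad \mathcal D_2t_l&=\phi_l(v+w)-\int_0^1\phi_l(b_1r+w)\,dr.\end{aligned}$$

Let $f^0=\sum_l(s_l^2+t_l^2)$. The assumptions of Theorems 1 and 2 hold. Moreover, $M$ is compact and convex, the system is affine in $u$, and $f^0$ is convex.

The two-scale control $U=(\omega_2,\omega_1)$ gives $v=b_1\omega_2$, $w=b_2\omega_1$ and $s_l=t_l=0$. Hence $\inf J=0$.

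We claim that *for every optimal two-scale process and a.e. $x$, the pair $(v,w)(x,\cdot)$ is uniformly distributed on $[0,b_1]\times[0,b_2]$.*

Let $\mu$ and $\nu$ be the laws of $v(x,\cdot)$ and $w(x,\cdot)$. They are supported in $[0,b_1]$ and $[0,b_2]$. Let $\mu_0$ and $\nu_0$ be the uniform laws on these intervals. Zero cost means $s_l=t_l=0$. Since $I_1$ and $I_2$ are injective, for a.e. $x$ and $l=1,2,3$ we get

$$\begin{aligned}\int(1+v+w)^{-l}\,d(\nu-\nu_0)(w)&=0\quad\text{for }v\in\operatorname{supp}\mu,\\ \int(1+v+w)^{-l}\,d(\mu-\mu_0)(v)&=0\quad\text{for }w\in\operatorname{supp}\nu.\end{aligned} \tag{12}$$

Suppose that one of the supports is finite. By the symmetry of (12), we may assume that $\operatorname{supp}\nu=\{w_1,\dots,w_N\}$ and that $\operatorname{supp}\mu$ contains distinct points $v_1,\dots,v_N$. As in the theory of Gaussian quadrature, consider

$$R(w)=\prod_{j=1}^N\frac{(w-w_j)^2}{(1+v_j+w)^3}.$$

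By partial fractions, $R$ is a linear combination of the functions $(1+v_j+w)^{-l}$ with $l=1,2,3$. So (12) gives $0=\int R\,d\nu=\int R\,d\nu_0>0$, a contradiction.

Both supports are therefore infinite. The function $v\mapsto\int(1+v+w)^{-1}d(\nu-\nu_0)(w)$ is analytic on $(-1,\infty)$, and its zeros accumulate in $[0,b_1]$. Hence it vanishes identically. Its expansion at infinity shows that $\nu$ and $\nu_0$ have the same moments, so $\nu=\nu_0$. In the same way $\mu=\mu_0$. Finally, $v(x,\cdot)$ depends only on $\omega_2$ and $w(x,\cdot)$ only on $\omega_1$, so they are independent. The claim follows.

Thus the problem has no optimal control. By Remark 2 and Proposition 3, it has no optimal Young measure control either. Nor is any optimal two-scale state a step function of $\omega_1$ or of $\omega_2$. For $d>2$, place a separate copy of this system in each pair of directions and add the costs. The remaining variables enter each copy as parameters, so none of the $d$ fast variables can be dropped or restricted to finitely many values.

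**Example 2** (the golden ratio in three variables). Let $d=3$, $M=[0,1]^3$ and $\rho\in[0,1]$. With indices taken modulo 3, consider the linear system

$$\mathcal D_iv_i=u_i,\qquad \mathcal D_{i+1}g_i=v_i-\rho\,b_i(x_i),\qquad \mathcal D_{i+2}h_i=g_i,\qquad i=1,2,3,$$

and the cost $f^0=v_1v_2v_3+h_1^2+h_2^2+h_3^2$. We show that

$$\inf_{u\in\mathcal U_M}J(u)=0\iff\rho\le\tau:=\frac{\sqrt5-1}{2}.$$

Every two-scale process satisfies $0\le v_i\le b_i$, so its cost is nonnegative. Since $v_i$ does not depend on $\omega_i$,

$$h_i=I_{i+2}I_{i+1}\Big(\int_{\mathbb T^3}v_i\,d\omega-\rho\,b_i\Big).$$

Hence the cost vanishes if and only if $v_1v_2v_3=0$ and $\int v_i\,d\omega=\rho\,b_i$ a.e.

Let $\rho\le\tau$, and let $\chi$ be the indicator of $[0,\tau)$. Put

$$U=\frac\rho\tau\,\big(1-\chi(\omega_2)\chi(\omega_3),\ \chi(\omega_3),\ \chi(\omega_2)\big).$$

Then $v_i=b_iU_i$ and $U_1U_2U_3=0$. Each $U_i$ has mean $\rho$, because $1-\tau^2=\tau$. So the infimum is zero by Theorem 1.

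Conversely, suppose that the infimum is zero. By Theorem 1, some two-scale process has zero cost. For a.e. $x$, the sets $G_i=\{\omega:v_i(x,\omega)>0\}$ then have measure at least $\rho$, and $G_1\cap G_2\cap G_3$ is a null set. Fix such an $x$. Each $G_i$ can be viewed as a set of pairs $(\omega_{i+1},\omega_{i+2})$.

Choose $N$ independent uniform points in each of three copies of $\mathbb T$. Join a point of copy $i+1$ to a point of copy $i+2$ when the pair lies in $G_i$. The resulting tripartite graph is a.s. free of triangles. Its three edge densities have means $|G_i|\ge\rho$ and variances $O(1/N)$. Bondy, Shen, Thomassé and Thomassen [4] proved that a finite tripartite graph whose three edge densities exceed $\tau$ contains a triangle. Letting $N\to\infty$, we conclude that $\rho\le\tau$.

## 5. Conclusions

For Lipschitz Roesser systems with a bounded control set and the growth conditions of Section 3, the two-scale problem (4)–(5) is an exact relaxation of (1)–(3). This holds in every dimension $d\ge2$ and for all orders in $(0,1]$. Under the differentiability assumptions of Theorem 2, the maximum principle therefore applies to a minimizer that always exists, even when the original problem has none. Example 1 shows that each fast variable is needed and must range over a continuum. Example 2 shows that, for $d=3$, extremal problems of graph theory appear even for linear dynamics. Unbounded control sets, where concentration may accompany oscillation, are not covered by our method.

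## Appendix

Both lemmas use Bielecki norms, as in the Appendix of [11]. For an extended control $U$, let $\mathcal T_UZ$ denote the right-hand side of (6). Define the Picard iterates by $Z_{U,0}=0$ and $Z_{U,l+1}=\mathcal T_UZ_{U,l}$.

**Lemma 1.** *Under $(A)$ and $(A_f)$, system (6) has a unique solution $Z_U\in L^\infty(P\times\Theta)$. There is a constant $C$, independent of $U$ and $l$, such that*

$$\|Z_{U,l}\|_\infty\le C,\qquad \|Z_U-Z_{U,l}\|_\infty\le C2^{-l},$$

*and, for every bounded measurable $Y$,*

$$\|Y-Z_U\|_\infty\le C\,\|Y-\mathcal T_UY\|_\infty. \tag{13}$$

**Proof.** Since $p>1/\alpha_i$, Hölder's inequality shows that $I_i\gamma_i$ is bounded. So $\mathcal T_U$ maps $L^\infty$ into itself, and $\sup_U\|\mathcal T_U0\|_\infty<\infty$.

Consider the equivalent norm $\|Y\|_{(r)}=\operatorname{ess\,sup}e^{-r(x_1+\dots+x_d)}|Y|$. From $\int_0^\infty e^{-rt}\kappa_i(t)\,dt=r^{-\alpha_i}$ we obtain $\|I_iE_iY\|_{(r)}\le r^{-\alpha_i}\|Y\|_{(r)}$. Choose $r$ with $L\sum_ir^{-\alpha_i}\le\frac12$. Then every $\mathcal T_U$ is a contraction with constant $\frac12$ in this norm. All assertions follow from Banach's fixed point theorem and its standard error estimates. ∎

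**Lemma 2.** *Let the matrix functions $A_{ij}$ and the vector functions $c^i$ be bounded and measurable on $P\times\mathbb T^d$. Then the system*

$$\lambda^i=I_i^*\int_{\mathbb T}\Big(\sum_{j=1}^dA_{ij}\lambda^j+c^i\Big)d\omega_i,\qquad i=1,\dots,d,$$

*has a unique bounded solution.*

**Proof.** With the weight $e^{r(x_1+\dots+x_d)}$ in the supremum norm, $I_i^*$ has norm at most $r^{-\alpha_i}$, and integration in $\omega_i$ has norm at most $1$. For large $r$ the right-hand side is therefore a contraction. ∎
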